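\documentclass[letterpaper,10pt,conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb,mathptmx}
\newcommand{\eps}{\varepsilon}
\newcommand{\supC}{\mathrm{supC}}
\newcommand{\Ksup}{K^{\uparrow}}
\newcommand{\Bad}{\mathrm{Bad}}
\newcommand{\W}{\mathcal{W}}

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{rem}[theorem]{Remark}

\title{\LARGE \bf Prefix-Closed Top-Down Coordination Control without Observers:\\ Exact Complexity and the Limits of A Posteriori Supervisors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Komenda and Masopust obtained controllable and coobservable languages by two-level coordination control. They proved that their construction gives the supremal two-level conditionally controllable sublanguage under observer, control consistency, and controllability hypotheses. For prefix-closed, conditionally decomposable regular specifications, we compute this sublanguage without these hypotheses, with the same communication, and for any fixed number $d$ of levels. We determine the exact complexity: nonemptiness is $(d+1)$-EXPTIME-complete for a monolithic plant and specification, and $d$-EXPTIME-complete if the local generators and coordinators are given. We also prove that no fixed formula built from projections, products, unions, and supremal controllable sublanguages yields the supremal language in general. In particular, no fixed number of a posteriori supervisors suffices.
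\end{abstract}

\section{Introduction}
In decentralized supervisory control~\cite{RW92}, several supervisors with different observations act on one plant. They can achieve a specification exactly when it is controllable and coobservable, and communication can restore coobservability when it fails~\cite{BL00}. Coordination control~\cite{KMvS14} routes the communication through a coordinator. Its top-down multilevel version~\cite{KMvS13} confines much of it to groups of supervisors.

Komenda and Masopust~\cite{KM14} combined the two approaches for prefix-closed languages. Their main theorem gives a product of local supervisors that is controllable and coobservable. The product is shown to be the supremal two-level conditionally controllable sublanguage under two hypotheses. First, the local supervisors must jointly project to controllable languages of the group coordinators. Second, the projection from every group coordinator to the top alphabet must be an observer and output control consistent (OCC).

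These hypotheses were weakened in~\cite{ACC15}, which also treats partial observations. According to~\cite[Theorem~14]{Comb}, additional \emph{a posteriori} supervisors remove them altogether. (Both papers call the architecture three-level.) However, the last of these supervisors enforces controllability on the top alphabet, which the definition does not require. Our example shows that it can return the empty language when the supremal one is nonempty. For the relaxed framework with one unsupervised coordinator~\cite{Relax}, supremality of the analogous formula is left open after~\cite[Proposition~2]{Dist}. A relaxed multilevel framework, not treated here, is the subject of~\cite{CDC16}. Non-prefix-closed specifications are considered in~\cite{KM17}, where optimality again rests on sufficient conditions.

In this paper we settle the problem for prefix-closed, conditionally decomposable regular specifications and any fixed number $d\ge1$ of levels. The case $d=2$ is that of~\cite{KM14}, and $d=1$ is the relaxed framework. Theorem~\ref{main} has three parts. It computes the supremal language with neither hypothesis and no additional communication. It shows that the number of exponentials in the procedure is optimal; in the setting of~\cite{KM14}, nonemptiness is 3-EXPTIME-complete. Finally, it shows that no fixed formula of the kind used in~\cite{KM14,Comb,Dist} is correct in general. This answers the question of~\cite{Dist} in the negative.

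Below the top level we use the a posteriori supervisors of~\cite{Comb}. At the top we use a fixed point on sets of states. It is related in spirit to the construction of Dubreil, Darondeau, and Marchand for opacity~\cite{DDM10}, where the natural iteration on languages also fails to terminate. The hardness proof uses the nested counters of Stockmeyer~\cite{Sto74}, checked by challenges as in lower bounds for distributed games~\cite{GGMW13}. The result on formulas rests on the circuit lower bound for parity~\cite{FSS84}.

\section{The framework of multilevel coordination control}\label{sec:frame}
We use the standard notions of~\cite{CL08}. Let $A$ be a finite alphabet and $A_u\subseteq A$ the set of uncontrollable events. Generators are deterministic. A \emph{language} is prefix-closed, may be empty, and comes with its alphabet. Other subsets of $A^*$ are called sets of words, and $\overline{X}$ is the prefix closure of $X$. The projection $P_C$ erases the events outside $C$, and maps a language over $B$ to a language over $B\cap C$. The synchronous product is denoted by $\|$. If $Y$ is over a subalphabet $C$ of the alphabet of $X$, then $P_C(X\|Y)=P_C(X)\cap Y$.

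A language $X$ is \emph{controllable} with respect to $L$ if $XA_u\cap L\subseteq X$. The largest such sublanguage of $X\cap L$ is denoted by $\supC(X,L)$. A word $s\in L$ belongs to it if and only if
\begin{equation}\label{supc}
 \overline{\{s\}}\,A_u^*\cap L\subseteq X .
\end{equation}
Controllability is \emph{transitive}: if $X\subseteq N\subseteq L$ and $N$ is controllable with respect to $L$, then $X$ is controllable with respect to $N$ if and only if it is controllable with respect to $L$.

\begin{lem}\label{restrict}
Let $X\subseteq L\subseteq B^*$ be controllable with respect to $L$. Let $C\subseteq B$, and let $Y\subseteq C^*$ be controllable with respect to a language containing $P_C(L)$. Then $X\|Y$ is controllable with respect to $L$.
\end{lem}
\begin{proof}
Let $s\in X\|Y$, $u\in A_u$, and $su\in L$. Then $su\in X$. The word $P_C(su)$ is either $P_C(s)$ or $P_C(s)u\in P_C(L)$, and in both cases it belongs to $Y$.
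\end{proof}

Consider generators $G_i$ over $A_i$, $i=1,\dots,n$, with $A=\bigcup_iA_i$.

\begin{definition}\label{arch}
An \emph{architecture of depth} $d\ge1$ is a tree with root $r$ and leaves $1,\dots,n$, all at depth $d$, together with an alphabet $B_v\subseteq A$ for every node $v$. Let $p(v)$ be the parent of $v$, and let $\widehat B_v$ be the union of the alphabets in the subtree of $v$. We require that
\begin{enumerate}
\item $B_{p(v)}\subseteq B_v$ for $v\ne r$, and $B_i=A_i\cup B_{p(i)}$ for leaves $i$;
\item $\widehat B_v\cap\widehat B_w=B_{p(v)}$ for distinct siblings $v,w$.
\end{enumerate}
We write $P_v$ for $P_{B_v}$. A language $K$ over $A$ is \emph{conditionally decomposable} if $K=\|_{i=1}^nP_i(K)$.
\end{definition}

The coordinator of an inner node $v$ and the plant of a leaf $i$ are
\begin{equation}\label{plants}
 L_v=\|_{i=1}^nP_v(L(G_i)),\qquad L_i=L(G_i)\,\|\,L_{p(i)} .
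\end{equation}
Fix a conditionally decomposable regular language $K\subseteq\|_iL(G_i)$. It follows from~(\ref{plants}) that $P_v(K)\subseteq L_v$ and $P_{p(v)}(L_v)\subseteq L_{p(v)}$.

\begin{definition}\label{cc}
A language $M\subseteq K$ is \emph{$d$-level conditionally controllable} if $P_v(M)$ is controllable with respect to $L_v$ for all $v\ne r$. The union of all such languages, regular or not, is denoted by $\Ksup$.
\end{definition}

\begin{rem}\label{same}
For $d=1$, this is relaxed conditional controllability~\cite{Relax}. For $d=2$, use the notation of~\cite{KM14}: the root has the alphabet $A_k$, and the node $j$ of a group $I_j$ has the alphabet $A_{k_j}$, where $A_k\subseteq A_{k_j}\subseteq A_k\cup\bigcup_{i\in I_j}A_i$. Two-level conditional decomposability implies $K=\|_iP_i(K)$. The condition on a leaf $i\in I_j$ is stated in~\cite{KM14} with respect to $L(G_i)\|P_j(M)$. If the condition on $j$ holds, this plant is controllable with respect to $L_i$ by Lemma~\ref{restrict}. The two definitions therefore agree by transitivity, and $\Ksup$ is the language $\sup\mathrm{2cC}$ of~\cite{KM14}.
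\end{rem}

Call a family of languages $X_v\subseteq P_v(K)$ \emph{admissible} if, for all $v\neq r$, the language $X_v$ is controllable with respect to $L_v$ and $P_{p(v)}(X_v)=X_{p(v)}$.

\begin{lem}\label{glue}
If $(X_v)$ is the componentwise greatest admissible family, then $\Ksup=\|_{i=1}^nX_i$, and $P_v(\Ksup)=X_v$ for all $v$.
\end{lem}
\begin{proof}
Put $M=\|_iX_i$. Then $M\subseteq K$ by decomposability. For a leaf $i$ in the subtree of $v$, we have $P_v(M)\subseteq P_v(X_i)=X_v$.

Conversely, let $s_v\in X_v$. Project $s_v$ to the ancestors of $v$, and then choose preimages downwards at the remaining nodes. This gives words $s_w\in X_w$ with $P_{p(w)}(s_w)=s_{p(w)}$ for all $w\ne r$. Going upwards, we construct a word over $\widehat B_w$ that projects to all the chosen words in the subtree of $w$. This is possible because the words constructed for the children of $w$ all project to $s_w$ and have disjoint alphabets outside $B_w$, so they can be interleaved. At the root we obtain a word of $M$ that projects to $s_v$.

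Thus $P_v(M)=X_v$, and so $M\subseteq\Ksup$. For every $M'$ as in Definition~\ref{cc}, the family $(P_v(M'))$ is admissible. Hence $M'\subseteq\|_iP_i(M')\subseteq M$.
\end{proof}

\section{Constructive results without observer assumptions}\label{sec:con}
Let $J$ be the set of children of the root, and let $C=B_r$. For leaves $i$ and inner nodes $v\neq r$, compute from the bottom up
\begin{equation}\label{up}
\begin{aligned}
 N_i&=\supC(P_i(K),L_i),\\
 N_v&=\supC\Bigl(\,\bigcap\nolimits_{p(w)=v}P_v(N_w),\,L_v\Bigr).
\end{aligned}
\end{equation}
By induction, $N_v\subseteq P_v(K)$, and every admissible family satisfies $X_v\subseteq N_v$.

It remains to make the children of the root agree on $C$. Call a tuple $(X_j)_{j\in J}$ \emph{matching} if every $X_j\subseteq N_j$ is controllable with respect to $N_j$ (equivalently, $L_j$) and the languages $P_r(X_j)$ coincide. If some $N_j$ is empty, only the tuple of empty languages is matching, and we put $Y=\emptyset$.

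Otherwise, take generators for the languages $N_j$, with disjoint state sets $Q_j$ and initial states $q_j$. Let $Q=\bigcup_jQ_j$, and let $f$ be the union of the transition functions, extended to sets of states. A transition is \emph{hidden} if its event is not in $C$. A set $R\subseteq Q$ is an \emph{expansion} of $E\subseteq Q$ if
\begin{enumerate}
\item[(E1)] every state of $R$ is reachable from $E\cap R$ by a possibly empty path of hidden transitions within $R$;
\item[(E2)] $R$ is closed under hidden uncontrollable transitions;
\item[(E3)] $R$ is empty or meets every $Q_j$.
\end{enumerate}
Let $\W$ be the largest family of subsets of $Q$ with the following property:
\begin{enumerate}
\item[(W)] for all $R\in\W$ and $u\in C\cap A_u$, some member of $\W$ is an expansion of $f(R,u)$ and contains $f(R,u)$.
\end{enumerate}
It is obtained from $2^Q$ by repeatedly deleting sets that violate (W), and it contains $\emptyset$.

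A union of expansions of $E$ and $E'$ is an expansion of $E\cup E'$. The unions of two members of $\W$ thus form a family satisfying (W), so $\W$ is closed under union. Consequently, every $E$ has a greatest expansion $\Gamma(E)$ in $\W$. The map $\Gamma$ is monotone, because an expansion of $E$ is an expansion of every superset of $E$. Also, $\Gamma(\emptyset)=\emptyset$. For $y\in C^*$ and $a\in C$, define
\begin{equation}\label{top}
\begin{gathered}
 R(\eps)=\Gamma(\{q_j\mid j\in J\}),\quad R(ya)=\Gamma(f(R(y),a)),\\
 Y=\{y\in C^*\mid R(y)\neq\emptyset\}.
\end{gathered}
\end{equation}
This describes a generator for $Y$ with at most $2^{|Q|}$ states, computable in time $2^{O(|Q|)}|A|^{O(1)}$.

\begin{lem}\label{match}
The languages $\supC(N_j\|Y,L_j)$, $j\in J$, form the greatest matching tuple, and their common projection is $Y$.
\end{lem}
\begin{proof}
We may assume that all $N_j$ are nonempty. Let $X_j^\circ$ consist of the words $s\in N_j$ such that $f(q_j,s')\in R(P_r(s'))$ for all prefixes $s'$ of $s$. Induction on $|y|$, using (E1), gives
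\[
 R(y)\cap Q_j=\{f(q_j,s)\mid s\in X_j^\circ,\ P_r(s)=y\}.
\]
Hence $P_r(X_j^\circ)=Y$ by (E3).

Let $s\in X_j^\circ$, $y=P_r(s)$, $u\in A_u$, and $su\in N_j$. If $u\notin C$, then $su\in X_j^\circ$ by (E2). If $u\in C$, then (W) gives $f(R(y),u)\subseteq R(yu)$, and again $su\in X_j^\circ$. Thus $(X_j^\circ)$ is matching.

Now let $(X_j)$ be any matching tuple, and put
\[
 R'(y)=\{f(q_j,s)\mid j\in J,\ s\in X_j,\ P_r(s)=y\}.
\]
Then $R'(\eps)$ is an expansion of $\{q_j\mid j\in J\}$, and $R'(ya)$ is an expansion of $f(R'(y),a)$. Indeed, (E1) follows from prefix-closedness, (E2) from controllability, and (E3) from equality of the projections. If $a\in A_u$, controllability also gives $f(R'(y),a)\subseteq R'(ya)$. The sets $R'(y)$ therefore form a family satisfying (W), and so they belong to $\W$. By induction,
\[
 R'(ya)\subseteq\Gamma(f(R'(y),a))\subseteq\Gamma(f(R(y),a))=R(ya),
\]
starting from $R'(\eps)\subseteq R(\eps)$. It follows that $X_j\subseteq X_j^\circ$.

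Finally, $X_j^\circ\subseteq\supC(N_j\|Y,L_j)\subseteq N_j\|Y$. The middle languages thus project to $Y$ and form a matching tuple, so they are equal to the $X_j^\circ$.
\end{proof}

\begin{theorem}\label{construction}
Let $K$ be as in Section~\ref{sec:frame}. With the languages (\ref{up}) and (\ref{top}), put $X_r=Y$ and
\begin{equation}\label{down}
 X_v=\begin{cases}
 \supC(N_v\|Y,L_v)&\text{if }v\in J,\\
 N_v\|X_{p(v)}&\text{if }v\notin J\cup\{r\}.
 \end{cases}
\end{equation}
Then $\Ksup=\|_{i=1}^nX_i$, and $P_v(\Ksup)=X_v$ for all $v$.
\end{theorem}
\begin{proof}
The conditions of admissibility hold for $v\in J$ by Lemma~\ref{match}. We proceed downwards. For a lower node $v$, the language $X_v$ is controllable with respect to $L_v$ by Lemma~\ref{restrict}. It projects onto $X_{p(v)}$, because $X_{p(v)}\subseteq N_{p(v)}\subseteq P_{p(v)}(N_v)$. Hence the family is admissible.

If $(X'_v)$ is admissible, then $(X'_j)_{j\in J}$ is matching, so $X'_j\subseteq X_j$ and $X'_r\subseteq Y$. At the lower nodes, induction gives $X'_v\subseteq N_v\|X'_{p(v)}\subseteq X_v$. Lemma~\ref{glue} completes the proof.
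\end{proof}

The observer and OCC hypotheses, which~\cite{KM14} imposes on every group, simplify the procedure as soon as they hold for one group. We need only the fact that a projection $P$ that is an $L$-observer and OCC for $L$ maps controllable sublanguages of $L$ to controllable sublanguages of $P(L)$~\cite[Lemma~4.3]{Feng}.

\begin{corollary}\label{one}
If $P_r$ is an $L_j$-observer and OCC for $L_j$ for at least one $j\in J$, then
\[
 Y=\supC\Bigl(\,\bigcap\nolimits_{l\in J}P_r(N_l),\,P_r(L_j)\Bigr),
\]
and $X_l=N_l\|Y$ for all $l\in J$.
\end{corollary}
\begin{proof}
Let $Y'$ be the right-hand side. The language $Y=P_r(X_j)$ is controllable with respect to $P_r(L_j)$, so $Y\subseteq Y'$. For every $l$ we have $P_r(N_l)\subseteq P_r(K)\subseteq P_r(L_j)$. By Lemma~\ref{restrict}, applied with $X=L=N_l$, the tuple $(N_l\|Y')$ is matching, and its projection is $Y'$. Both claims now follow from Lemma~\ref{match}.
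\end{proof}

\section{Decentralized control with communication and its complexity}

\subsection{The decentralized problem}\label{sec:dec}
Let $K\subseteq L$ be regular languages over $\Sigma=\bigcup_i\Sigma_{o,i}$. Agent $i$ observes $\Sigma_{o,i}$ and controls $\Sigma_{c,i}$, and $\Sigma_c=\bigcup_i\Sigma_{c,i}$. Following~\cite{KM14}, put
\[
 A_i=\Sigma_{o,i},\qquad A_u=\Sigma\setminus\Sigma_c,\qquad L(G_i)=P_{A_i}(L),
\]
and take an architecture for which $K$ is conditionally decomposable. With communication, agent $i$ observes $B_i$. The passage from separability to coobservability in~\cite{KM14} requires that agents can disable the controllable events they observe. We keep this assumption:
\begin{equation}\label{status}
 B_i\cap\Sigma_c\subseteq\Sigma_{c,i},\qquad i=1,\dots,n.
\end{equation}
A language $M\subseteq L$ is \emph{coobservable} with respect to $L$ and $(B_i)$ if, whenever $s\in M$, $a\in\Sigma_c$, and $sa\in L\setminus M$, some $i$ satisfies $a\in\Sigma_{c,i}$ and $P_i^{-1}(P_i(s))a\cap M=\emptyset$.

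We distinguish two forms of input. Both include the architecture and the set $A_u$. A \emph{global input} consists of generators for $K$ and $L$. A \emph{local input} consists of generators for the languages $P_i(K)$ and $L_v$. Let $\exp_0(\nu)=\nu$ and $\exp_{k+1}(\nu)=2^{\exp_k(\nu)}$. The class $k$-EXPTIME consists of the problems decidable in time $\exp_k$ of a polynomial.

A \emph{formula} is a finite expression built from the symbols $K$ and $L$ by projections, synchronous products (including intersections), unions, and $\supC(\cdot,\cdot)$. For a fixed architecture, the languages (\ref{plants}) and (\ref{up}) are given by formulas. So are the solutions proposed in~\cite{KM14,Comb,Dist} for prefix-closed languages and complete observations.

\subsection{Encoding games in coordination control}\label{sec:games}
All our lower bounds come from one construction with two agents. Let $Z$ be an alphabet not containing $0$ or $1$. Let $\Pi\subseteq(Z\cup\{0,1\})^*$ be a nonempty regular language such that $x0\in\Pi$ if and only if $x1\in\Pi$. We regard the letters of $Z$ as moves of Adam, and $0,1$ as moves of Eve. A \emph{strategy} is a nonempty language $S\subseteq\Pi$ such that, for every $x\in S$,
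\begin{itemize}
\item $xZ\cap\Pi\subseteq S$, and
\item if $x0\in\Pi$, then $x0\in S$ or $x1\in S$.
\end{itemize}

Take new, pairwise disjoint, possibly empty alphabets $\Delta,Z_0,\dots,Z_{d-1}$. Take also new events $\rho$, $c_0,c_1,c'_0,c'_1$, $e_0,\dots,e_d$, and $g_1,\dots,g_d$. The controllable events are exactly the $c_b$, $c'_b$, $g_h$, and the events of $\Delta$. Define morphisms that fix $Z$ and satisfy, for $b\in\{0,1\}$,
\[
 \varphi(b)=\rho b,\qquad \varphi_1(b)=c_b\rho b,\qquad \varphi_2(b)=\rho c'_b b.
\]
The second agent will be unable to prevent the request $\rho$, while the first can permit it only by committing to an answer. For $0\le h<d$, put
\begin{gather*}
 C=Z\cup\{\rho,0,1,e_d\},\qquad C_d=C\cup\{c'_0,c'_1\},\\
 C_h=C_{h+1}\cup Z_h\cup\{g_{h+1},e_h\}.
\end{gather*}

We define sets of words $F_h$ and $E_h$, starting from $F_d=\varphi_2(\Pi)e_d$. For $h=d-1,\dots,0$, let $E_h$ consist of all words $w'g_{h+1}e_{h+1}$, where $we_{h+1}\in F_{h+1}$ and $w'$ arises from $w$ by inserting any number of letters of $Z_h$. For $1\le h<d$, let $F_h=E_hZ_h^*e_h$. Then $P_{C_h}(E_0)=F_h$ for $1\le h\le d$.

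The agents have the alphabets $A_1=C\cup\{c_0,c_1\}\cup\Delta$ and $A_2=C_0$, and each controls all controllable events of its alphabet. The tree consists of two paths of length $d$ from a root with the alphabet $C$. The other nodes of the first path have the alphabet $A_1$. On the second path, the node at distance $h<d$ from the leaf has the alphabet $C_h$; we denote its languages (\ref{plants}) and (\ref{up}) by $L^h$ and $N^h$.

The last parameter is a regular set of words $D$ over $A_2\cup\Delta$ such that $\Bad:=P_{A_2}(D)\subseteq E_0$. Regard $\overline{E_0}$ as a language over $A_2$, and put
\begin{equation}\label{instance}
\begin{aligned}
 H&=\overline{\varphi_1(\Pi)e_d}\,\|\,\Delta^*,\qquad K=H\,\|\,\overline{E_0},\\
 L&=K\cup\{se_0\mid s\in K,\ P_{A_2\cup\Delta}(s)\in D\},
\end{aligned}
\end{equation}
where $H$ is over $A_1$. Both $H$ and $\overline{E_0}$ project on $C$ to $\overline{\varphi(\Pi)e_d}$. Hence $P_1(K)=H$ and $P_2(K)=\overline{E_0}$, and $K$ is conditionally decomposable. On the first path below the root we have $L_v=N_v=H$. On the second path,
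\[
 L^0=\overline{E_0}\cup\Bad\,e_0,\qquad L^h=\overline{F_h}\quad(1\le h<d).
\]
Define $T_0=E_0\setminus\Bad$ and
\begin{align*}
 T_h&=\{w\in E_h\mid wZ_h^*e_h\subseteq P_{C_h}(T_{h-1})\}\quad(1\le h<d),\\
 \Lambda&=\{x\in\Pi\mid\varphi_2(x)e_d\notin P_{C_d}(T_{d-1})\}.
\end{align*}

These definitions describe a \emph{debate} about $x$, which starts from the word $\varphi_2(x)$ and has rounds $h=d-1,\dots,0$. In round $h$, Eve inserts letters of $Z_h$ into the current word, and the separator $g_{h+1}e_{h+1}$ is appended. If $h\ge1$, Adam then appends a word over $Z_h$. Eve wins if the final word is not in $\Bad$. Thus $x\notin\Lambda$ if and only if Eve can force a win in the debate about $x$.

\begin{lem}\label{game}
For the instance (\ref{instance}), $\Ksup\neq\emptyset$ if and only if some strategy is disjoint from $\Lambda$.
\end{lem}
\begin{proof}
We first prove by induction on $h$ that
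\begin{enumerate}
\item[(a)] $N^h$ contains all words of $L^h$ without $g_{h+1}$, and
\item[(b)] $N^h\cap E_h=T_h$.
\end{enumerate}
For $h=0$, the words of $L^0$ outside $P_2(K)$ form the set $\Bad\,e_0$. Each contains the controllable event $g_1$, followed by the uncontrollable word $e_1e_0$. Both claims follow from (\ref{supc}).

Let $h\ge1$. A word of $L^h$ without $e_h$ is itself a word of $L^{h-1}$ without $g_h$, so it belongs to $P_{C_h}(N^{h-1})$ by (a). A word of $F_h$ belongs to $P_{C_h}(N^{h-1})$ if and only if it belongs to $P_{C_h}(T_{h-1})$; to see this, cut a preimage after $e_h$ and use (b). Therefore
\[
 L^h\setminus P_{C_h}(N^{h-1})=F_h\setminus P_{C_h}(T_{h-1}).
\]
All these words contain $g_{h+1}$, which gives (a). The words of $F_h$ that can be reached uncontrollably from the prefixes of $w\in E_h$ are exactly those of $wZ_h^*e_h$, which gives (b).

Assume that $\Ksup\ne\emptyset$. Let $X\subseteq H$ and $X'\subseteq N^{d-1}$ form the greatest matching pair, with common projection $Y\neq\emptyset$. Put $S=\{x\in\Pi\mid\varphi(x)\in Y\}$, and let $x\in S$. A shortest preimage of $\varphi(x)$ in $X'$ is $\varphi_2(x)$ with letters of $Z_{d-1}$ inserted. Controllability of $X'$ gives $xZ\cap\Pi\subseteq S$, and it gives $\varphi(x)\rho\in Y$ if $x0\in\Pi$. In the latter case $X$ contains, up to letters of $\Delta$, a word $\varphi_1(x)c_b\rho$. Controllability of $X$ then gives $xb\in S$. Thus $S$ is a strategy.

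Furthermore, $X$ contains $\varphi_1(x)$ up to letters of $\Delta$, and $e_d$ is uncontrollable. Hence $\varphi(x)e_d\in Y\subseteq P_C(N^{d-1})$, and $x\notin\Lambda$ by (b).

Conversely, let $S$ be a strategy disjoint from $\Lambda$. By the definition of a strategy, $X=\overline{\varphi_1(S)e_d}$ is controllable with respect to $H$, and $V=\overline{\varphi_2(S)e_d}\subseteq C_d^*$ is controllable with respect to $\overline{F_d}=P_{C_d}(L^{d-1})$. By Lemma~\ref{restrict}, $X'=N^{d-1}\|V$ is controllable with respect to $L^{d-1}$. By (b), $V\subseteq P_{C_d}(N^{d-1})$, so $P_{C_d}(X')=V$. The pair $(X,X')$ is therefore matching, with the nonempty projection $\overline{\varphi(S)e_d}$. By Lemma~\ref{match} and Theorem~\ref{construction}, $\Ksup\neq\emptyset$.
\end{proof}

\begin{lem}\label{noformula}
For every $d\ge1$, there is an architecture of depth $d$, with two agents and fixed alphabets, that has the following property. For every formula $\Phi$, there are finite languages $K\subseteq L$, with $K$ conditionally decomposable, such that exactly one of $\Phi(K,L)$ and $\Ksup$ is empty.
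\end{lem}
\begin{proof}
Let $|Z|=2$, and let $\Delta$ and all $Z_h$ be empty. For $\ell\ge1$, let $\Pi$ be the prefix closure of $(Z\{0,1\})^\ell$. Given $\Lambda_0\subseteq(Z\{0,1\})^\ell$, take
\[
 D=\varphi_2(\Lambda_0)\,g_de_d\cdots g_1e_1 .
\]
The debate offers no choices, so $\Lambda=\Lambda_0$. View $\Pi$ as a complete binary tree with alternating AND and OR gates, with AND at the root, whose false leaves are those in $\Lambda_0$. By Lemma~\ref{game}, $\Ksup\ne\emptyset$ if and only if this tree evaluates to true. Apply recursively the identities
\begin{align*}
 \alpha\oplus\beta&=(\alpha\vee\beta)\wedge(\neg\alpha\vee\neg\beta),\\
 \neg(\alpha\oplus\beta)&=(\alpha\vee\neg\beta)\wedge(\neg\alpha\vee\beta).
\end{align*}
They label the leaves by literals in $2^\ell$ variables so that the tree computes the parity of these variables. Every assignment determines $\Lambda_0$, and hence an instance. The membership of a given word in $K$ or $L$ is a constant or a literal.

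Every event occurs at most $\ell$ times in each word of $K$ and $L$. All operations allowed in a formula preserve this bound. Thus the values of all subformulas of $\Phi$ lie in a fixed set of $2^{O(\ell)}$ words, and we represent them by their membership bits. A bit of a projection or of a union is an OR of bits of the operands, and a bit of a product is an AND of two bits. By (\ref{supc}), a bit of $\supC$ is an AND of $2^{O(\ell)}$ clauses, each with at most two literals.

Nonemptiness of $\Phi(K,L)$ is therefore computed by circuits with unbounded fan-in, constant depth, and size polynomial in $2^\ell$. No such family of circuits computes parity~\cite{FSS84}.
\end{proof}

\begin{lem}\label{hard}
Fix $d\ge1$, $\theta\in\{0,1\}$, and a problem in $(d+\theta)$-EXPTIME. From an instance of the problem, one can compute in polynomial time alphabets $Z,Z_0,\dots,Z_{d-1}$ and a finite automaton for a set $\Bad\subseteq E_0$, where $\Pi=(Z\cup\{0,1\})^*$, such that the instance is positive if and only if some strategy is disjoint from $\Lambda$. The automaton is deterministic if $\theta=0$.
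\end{lem}
\begin{proof}
Put $\ell=d-1+\theta$. Alternating space $s$ equals deterministic time $2^{O(s)}$~\cite{CKS81}. Hence the problem is decided by an alternating Turing machine that stays within $\exp_\ell(\nu)$ cells, where $\nu\ge2$ is polynomial in the input length and exceeds it. We may assume that all computation paths halt and that every nonhalting configuration has two successors. The state is written in the scanned cell. The next symbol of a cell is then determined by that cell, its neighbors, and the choice of the successor. Write $t_k=\exp_k(\nu)$.

\emph{Blocks.} A \emph{$0$-block} is one of $\nu$ letters, with values $0,\dots,\nu-1$. A \emph{list} over $k$-blocks is a nonempty sequence of \emph{entries}. Each entry is a $k$-block, its \emph{address}, followed by a letter, its \emph{content}. For $k=0$, we require the addresses to be $0,\dots,\nu-1$ in this order. A \emph{$(k+1)$-block} is a list over $k$-blocks with binary contents, enclosed in brackets specific to $k+1$. For a list over $k$-blocks with $k\ge1$, we require that the contents of the first address are all zero, and that the last address, and no other, has all contents one. All these letters, for $k\le\ell$, belong to $Z$. In particular, binary contents are distinct from Eve's moves.

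All $0$-blocks are \emph{valid}. A list over $k$-blocks, or the block it forms, is valid if its addresses are valid and have the values $0,\dots,t_k-1$ in this order. The value of a valid block is the number given by its contents, least significant bit first. Valid $k$-blocks with the same value are equal as words.

Let $\alpha,\alpha'$ be consecutive addresses in a list over $k$-blocks, $k\ge1$. An entry of $\alpha$ and an entry of $\alpha'$ form a \emph{suspect pair} if the content of the second differs from the bit that incrementing $\alpha$ produces at the first. Recall that incrementing flips a bit exactly when all earlier bits are one. A suspect pair is \emph{genuine} if the addresses of its two entries are valid and equal.

A list is valid if and only if it contains no genuine pair at any depth of nesting. Indeed, a valid list has none. Inside an invalid list, take an invalid list over $k$-blocks with $k$ minimal. Then $k\ge1$ and its addresses are valid. Their values start at $0$, and only the last is $t_k-1$. Some address is therefore not the increment of its predecessor, and a wrong bit gives a genuine pair.

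\emph{Transcripts.} A \emph{transcript} is a word $\kappa_0b_1\kappa_1\cdots b_m\kappa_m$ of the following form. Each $\kappa_i$ is a bracketed list over $\ell$-blocks whose contents spell a configuration, of any length. The configuration $\kappa_0$ is initial, $\kappa_m$ is rejecting and halting, and the earlier ones are nonhalting. The letter $b_i$ names a successor. It is $0$ or $1$ if $\kappa_{i-1}$ is existential, and one of two letters of $Z$ otherwise. All other letters belong to $Z$.

In a transcript, an entry of $\kappa_{i-1}$ and an entry of $\kappa_i$ also form a suspect pair if the content of the second differs from the symbol determined by the first, its neighbors, and $b_i$. Genuine pairs are defined as before. Let $\Lambda^*$ be the set of transcripts without genuine pairs. These are exactly the encodings, by valid lists, of rejecting computation paths.

If the machine accepts, let Eve choose an accepting successor after every correctly encoded path that ends in an existential configuration with such a successor, and $0$ elsewhere. This gives a strategy disjoint from $\Lambda^*$. If the machine rejects, Adam reaches $\Lambda^*$ within any strategy, by writing correct configurations and choosing rejecting successors of universal ones. It remains to define $\Bad$ so that $\Lambda=\Lambda^*$.

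\emph{Rules of the debate.} Each $Z_h$ consists of two marks, two selectors, and a copy of $Z$. Blocks written in different copies are compared up to renaming. In each round, Eve must insert each of the two marks once, and nothing else. A mark designates the entry whose content is the next content letter. A \emph{claim of rank $k$} asserts that two given occurrences of $k$-blocks are equal. The rules below determine the winner, and all moves made after the winner is determined are ignored.
\begin{enumerate}
\item If $x$ is not a transcript, Eve wins. Otherwise she must mark a suspect pair in $x$, and thereby claims that its addresses are equal.
\item If the current claims have rank at most $\theta$, Eve wins if they are all true, and loses otherwise.
\item If they have rank $k>\theta$, Adam must append a selector and a $(k-1)$-block $\gamma$. The selector chooses one of the at most two current claims, say $\alpha=\beta$. Eve has two options in the next round. She may mark a suspect pair inside $\gamma$, and claim that its addresses are equal. Or she may mark an entry of $\alpha$ and an entry of $\beta$ with the same content, and claim that each of their addresses equals $\gamma$. The new claims replace the old ones.
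\end{enumerate}
A player who does not make a required move loses. The first claim has rank at most $\ell$, and every application of rule~3 lowers the rank. Since $d-1=\ell-\theta$ applications are available, the winner is always determined. Let $\Bad$ be the set of words of $E_0$ on which Eve loses.

Suppose that $x$ is a transcript outside $\Lambda^*$. Eve starts with a genuine pair, and makes only true claims about valid blocks. If Adam's block $\gamma$ is invalid, she marks a genuine pair in it. If $\gamma$ is valid, she marks the entries with address $\gamma$ in the equal valid blocks $\alpha$ and $\beta$. Hence she wins.

Suppose that $x\in\Lambda^*$. All its blocks are valid, and Eve's first claim, if she makes one, is false. Adam always selects a false claim $\alpha=\beta$ and writes a valid address $\gamma$ at which $\alpha$ and $\beta$ differ. There is no genuine pair in $\gamma$, and entries of $\alpha$ and $\beta$ with the same content cannot both have the address $\gamma$. Every legal answer thus includes a false claim, and Eve loses. This proves that $\Lambda=\Lambda^*$.

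\emph{The automaton.} A \emph{course} of the debate records the ranks, the options taken by Eve, and the selectors of Adam. For fixed $d$, there are boundedly many courses. Consider the statement that a word follows a given course up to some round and continues with a legal, or an illegal, move. It is a Boolean combination of boundedly many tests of the following kinds:
\begin{itemize}
\item a segment is a transcript, or a given selector followed by a $k$-block;
\item Eve's insertion in a round consists of the two marks;
\item a marked entry lies, at a given depth, in $x$, in a block of Adam, or in the address of another marked entry;
\item two marked entries have the same content, or form a suspect pair.
\end{itemize}
Each test has a deterministic automaton of polynomial size. It skips the irrelevant letters, and stores its position in the bounded nesting of brackets, boundedly many letters and flags, and a position in the input of the machine.

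A final claim of rank $0$ is checked deterministically by storing one letter. This settles the case $\theta=0$. If $\theta=1$, the automaton must also detect a false final claim of rank $1$. It does so by guessing one of the $\nu$ addresses and verifying that the two contents at that address differ. Boundedly many products and unions give the required automaton.
\end{proof}

\subsection{The supremal solution and its exact complexity}

\begin{theorem}\label{main}
Fix $d\ge1$. Consider the setting of Section~\ref{sec:dec}: $K\subseteq L$ are prefix-closed regular languages, $K$ is conditionally decomposable for an architecture of depth $d$, and (\ref{status}) holds.
\begin{enumerate}
\item The languages $X_i$ of (\ref{down}) are regular, and $\|_{i=1}^nX_i$ is the supremal $d$-level conditionally controllable sublanguage $\Ksup$. It is controllable with respect to $L$ and coobservable with respect to $L$ and $(B_i)_{i=1}^n$.
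\item For global inputs, the $X_i$ can be computed in $(d+1)$-fold exponential time, and deciding whether $\Ksup\ne\emptyset$ is $(d+1)$-EXPTIME-complete. For local inputs, both statements hold with $d$ in place of $d+1$. Hardness holds for two agents, with the alphabets as part of the input.
\item For some architecture of depth $d$ with two agents and fixed alphabets, no formula equals $\Ksup$ on all instances with finite $K$ and $L$. No formula even agrees with $\Ksup$ on emptiness for all of them.
\end{enumerate}
\end{theorem}
\begin{proof}
Regularity and the equality in item~1 follow from Theorem~\ref{construction}. Let $s\in\Ksup$ and $sa\in L\setminus\Ksup$. Then there is an $i$ with $a\in B_i$ and $P_i(s)a\notin X_i$. Since $P_i(s)a\in P_i(L)\subseteq L_i$ and $X_i$ is controllable with respect to $L_i$, the event $a$ is controllable. This proves controllability of $\Ksup$. By (\ref{status}), $a\in\Sigma_{c,i}$. No word $s'$ with $P_i(s')=P_i(s)$ satisfies $s'a\in\Ksup$, which proves coobservability.

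For item~2, consider first a local input. The languages $N_i$ are computed in polynomial time. Each of the next $d-1$ levels of (\ref{up}) needs one subset construction per child, a product, and one $\supC$, and so adds at most one exponential. The construction (\ref{top}) adds one more. The step (\ref{down}) is polynomial in the sizes of the generators already computed. The total time is $d$-fold exponential, and $\Ksup\ne\emptyset$ if and only if $Y\ne\emptyset$. A global input is converted to a local one in exponential time, because every $L_v$ and $P_i(K)$ is a product of at most $n+1$ projections of $L$ or $K$.

For hardness, combine Lemmas~\ref{game} and~\ref{hard}. With $\theta=0$, take $\Delta=\emptyset$ and $D=\Bad$. The languages $H$, $\overline{E_0}$, $L^h$, and $L_r=\overline{\varphi(\Pi)e_d}$ then have generators of polynomial size. This gives $d$-EXPTIME-hardness for local inputs.

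With $\theta=1$, let $\Delta$ be the set of transitions of the nondeterministic automaton for $\Bad$. Let $D$ consist of its accepting runs, written with each letter preceded by the transition that reads it. Then $P_{A_2}(D)=\Bad$, and $D$ has a deterministic automaton of polynomial size. So do the languages $K$ and $L$ of (\ref{instance}). This gives $(d+1)$-EXPTIME-hardness for global inputs.

Item~3 is Lemma~\ref{noformula}.
\end{proof}

\begin{rem}
For $d=2$, the product constructed in~\cite{KM14} is
\[
 M_0=\|_{i}\,\supC\bigl(P_i(K),\,L(G_i)\|\supC(P_{p(i)}(K),L_{p(i)})\bigr).
\]
Under the hypotheses of~\cite{KM14}, it equals $\Ksup$. In general, $X_{p(i)}$ is contained in the inner $\supC$, and hence $X_i$ is contained in the outer one, so $\Ksup\subseteq M_0$. The inclusion is strict exactly when $M_0$ is not two-level conditionally controllable. As in~\cite{KM14}, supremality therefore refers to conditionally controllable languages, for which every local closed loop is the exact projection of the global one. We do not claim maximality among all controllable and coobservable sublanguages.
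\end{rem}

\subsection{Example}
Let $C=\{a,u_1,u_2\}$, $A_u=\{u_1,u_2\}$, and $A_j=C\cup\{b_j,c_j\}$ for $j=1,2$. The root has the alphabet $C$. Take either $d=1$, or $d=2$ with two singleton groups whose coordinator alphabets are $A_1$ and $A_2$. For $t\ge0$, define languages over $A_j$ by
\[
 V_j^t=\overline{a^ta^*c_j\{u_j,\,au_{3-j}\}},\qquad
 L(G_j)=V_j^0\cup\overline{\{b_ju_{3-j}\}} .
\]
Let $L=L(G_1)\|L(G_2)$ and $K=V_1^0\|V_2^0$. Both plants project to $L_r=\overline{a^*\{u_1,u_2\}}$. Hence $P_{A_j}(L)=L(G_j)$, and this is the plant $L_j$ at every node of the $j$-th branch below the root. We have
\begin{gather*}
 Y^t:=P_r(V_1^t)\cap P_r(V_2^t)=\overline{a^{t+1}a^*\{u_1,u_2\}},\\
 \supC(V_j^t\|Y^t,L_j)=V_j^{t+1}.
\end{gather*}
The second equality holds because $a^tu_j\notin Y^t$ forces the removal of $a^tc_j$. Since $P_j(K)=V_j^0\|Y^0$, we obtain $N_j=V_j^1$. The equalities also show that alternately intersecting the projections and recomputing the supervisors never terminates.

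A generator for $N_j$ has the states $0_j,\dots,4_j$. The event $a$ leads from $0_j$ and $1_j$ to $1_j$, and from $2_j$ to $3_j$. The event $c_j$ leads from $1_j$ to $2_j$. The state $4_j$ is reached from $2_j$ by $u_j$ and from $3_j$ by $u_{3-j}$. By (W), (E1), and (E3), a member of $\W$ that contains $2_j$ also contains $3_{3-j}$. No expansion of $\{1_1,1_2\}$ contains $3_1$ or $3_2$. Thus $R(\eps)=\{0_1,0_2\}$ and $R(a^t)=\{1_1,1_2\}$ for $t\ge1$. This gives $Y=a^*$ and $\Ksup=a^*$.

In comparison, $M_0=V_1^1\|V_2^1$ contains $ac_1$, so it is not conditionally controllable. The a posteriori supervisor on the top alphabet, used in~\cite[Theorem~14]{Comb} and~\cite[Proposition~2]{Dist}, is $\supC(Y^1,L_r)$. It is empty, because $u_1\in L_r\setminus Y^1$.
\hfill$\triangleleft$

\section{Concluding remarks}
For prefix-closed, conditionally decomposable regular specifications, the supremal solution of top-down coordination control can be computed without observer or control consistency assumptions. It is implemented by finite local supervisors over the given communication alphabets. In the worst case, each level of the hierarchy costs exactly one exponential, and the fixed point at the top cannot be replaced by a fixed formula. By Corollary~\ref{one}, a formula does exist as soon as one group satisfies the observer and OCC conditions. Marked languages and partial observations within the alphabets $B_i$ have not been considered here.

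\end{document}
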